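\documentclass[a4paper]{amsart}

\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title[Optimal step sizes for reversible integrators]{Optimal step sizes for reversible integrators on linear parabolic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asynchronous leapfrog method and the reversible Heun method are used to train neural ODEs because they can be inverted exactly for any sequence of step sizes. Both are unstable on every decaying mode. With equal steps, a linear parabolic problem with spectrum in $[-L,0]$ on a time interval of length $T$ requires a number of steps exponential in $LT$. In this work, we show that the choice of step sizes alone reduces this number to $O(\sqrt{LT})$. With $N$ positive steps, both methods attain exactly the largest real stability interval of any explicit second order Runge--Kutta method with $N+1$ stages, which is about $0.82N^2$. The least number of positive steps that gives accuracy $\varepsilon$ is of order $\varepsilon^{-1/2}+(LT)^{1/2}\varepsilon^{-1/4}$, the cost of a Runge--Kutta--Chebyshev method. The time grids are ratios of staircase Schur polynomials, and their monotonicity also proves that the primary and dual points of Zolotarev's optimal finite difference grids alternate. The results hold in exact arithmetic. At fixed accuracy, rounding errors are amplified by $\exp(O(\sqrt{LT}))$, and no choice of positive steps improves this order.
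\end{abstract}

\section{Introduction}

Gradients of a neural ODE \cite{Chen} can be computed without storing the forward trajectory if each step of the integrator has an explicit inverse. The asynchronous leapfrog (ALF) method \cite{Mutze,MALI} and the reversible Heun method \cite{Kidger} have this property for arbitrary step sizes. Maslovskaya, Ober-Bl\"obaum, Offen, Singh and Wembe \cite{MOOSW} used this freedom to raise the order, by composing ALF steps of different lengths. They remark that their methods may need checkpoints for the heat equation, because some of the steps are negative.

Positive steps do not seem to help. The stability region of both methods is the segment $[-i,i]$ \cite{Mutze,Kidger}. On the heat equation they reduce to Richardson's scheme \cite{Richardson}, the standard example of an unconditionally unstable method. These facts, however, concern equal steps. We ask whether the freedom that \cite{MOOSW} spends on order can be spent on stability: \emph{how many positive ALF steps are needed to integrate a linear parabolic problem, if their sizes are chosen as well as possible?}

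Earlier remedies for the instability change the method. Mutze \cite{Mutze} averages the velocities, which destroys reversibility, or relaxes the velocity update, as is also done in \cite{MALI}. McCallum and Foster \cite{MF} couple two copies of a Runge--Kutta method and obtain reversible solvers that are stable on a negative real interval. The schemes of \cite{EES,BSS} have stability regions like those of classical explicit methods, but are only approximately reversible. For a fixed scheme of these types the stability interval is bounded, so that a spectrum in $[-L,0]$ and a time interval of length $T$ cost $\Omega(LT)$ evaluations. Without reversibility, Runge--Kutta--Chebyshev methods \cite{Verwer} and Euler steps of Chebyshev lengths \cite{AAG} need only $O(\sqrt{LT})$. We know of no published reversible solver with this cost.

The main contribution of this paper is to show that ALF itself has this cost. First, we prove that the velocity can be made to vanish on any $N$ prescribed decaying modes by a unique sequence of $N$ steps, and that these steps are always positive. We then show that positive steps realize the optimal second order stability polynomial of every degree. Finally, we determine the least number of positive steps for a given stiffness and accuracy, up to an absolute constant. Stability here means boundedness of the solution that starts from the usual initialization. The parasitic mode is still present, but the steps are arranged so that it is hardly excited. Rounding errors do excite it, and we determine the resulting loss of digits as well.

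Several tools are borrowed. Interpolation by continued fractions underlies the optimal grids of Ingerman, Druskin and Knizhnerman \cite{IDK,DGK}. The monotonicity of ratios of Schur polynomials is known from \cite{LPP,KT}, and we include a short proof of the case we need. The spectral factorization in Appendix~\ref{app:optimal} follows Darlington's synthesis of ladder networks \cite{Darlington}.

\section{Background}

\subsection{Reversible integrators}
Let $h_1,h_2,\dots$ be step sizes and $t_j=h_1+\dots+h_j$. The ALF method for $\dot z=f(z)$ starts from $z_0$ and $v_0=f(z_0)$ and computes
\[
z_j=z_{j-1}+h_jf\big(z_{j-1}+\tfrac{h_j}{2}v_{j-1}\big),\qquad
v_j=2f\big(z_{j-1}+\tfrac{h_j}{2}v_{j-1}\big)-v_{j-1}.
\]
A step is inverted by replacing $h_j$ with $-h_j$. Throughout the paper we consider
\begin{equation}\label{eq:ode}
\dot z=Az,\qquad t\in[0,T],\qquad A=A^\top,\quad \operatorname{spec}A\subset[-L,0],
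\end{equation}
with the Euclidean norm. Then $z_j=R_j(A)z_0$ and $v_j=Au_j(A)z_0$, where $R_0=u_0=1$ and
\[
u_j=2R_{j-1}-(1-h_j\lambda)u_{j-1},\qquad R_j=R_{j-1}+\tfrac12h_j\lambda(u_{j-1}+u_j).
\]
These are also the formulas of the reversible Heun method, whose auxiliary state is $u_j(A)z_0$. All our results therefore hold for both methods.

\subsection{Polynomial identities}
Put $h_0=t_0=t_{-1}=0$ and $g_j=h_j+h_{j+1}=t_{j+1}-t_{j-1}$. Eliminating $R_j$ gives Richardson's scheme with variable steps,
\begin{equation}\label{eq:rec}
u_{j+1}=u_{j-1}+g_j\lambda u_j,\quad u_{-1}=u_0=1,\qquad 2R_j=u_{j-1}+(1+h_j\lambda)u_j .
\end{equation}
In particular, $u_j'(0)=t_j$. For positive steps, $R_j$ is a convex combination of three consecutive $u_i$,
\begin{equation}\label{eq:convex}
2R_j=u_j+\frac{h_{j+1}u_{j-1}+h_ju_{j+1}}{h_j+h_{j+1}} .
\end{equation}
Let $D_j=R_j-u_j$. Induction on \eqref{eq:rec} gives the first of the identities
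\begin{equation}\label{eq:wronski}
u_j(\lambda)u_{j-1}(-\lambda)+u_j(-\lambda)u_{j-1}(\lambda)=2,\qquad
R_j(\lambda)R_j(-\lambda)-D_j(\lambda)D_j(-\lambda)=1,
\end{equation}
and the second follows from $R_j-D_j=u_j$ and $R_j+D_j=u_{j-1}+h_j\lambda u_j$. With $a=h_j\lambda$ and $p(a)=1+a+a^2/2$, one step reads
\begin{equation}\label{eq:matrix}
\begin{pmatrix}R_j\\ D_j\end{pmatrix}=
\begin{pmatrix}p(a)&-a^2/2\\ a^2/2&-p(-a)\end{pmatrix}
\begin{pmatrix}R_{j-1}\\ D_{j-1}\end{pmatrix}.
\end{equation}
Hence $R_j(\lambda)=e^{t_j\lambda}+O(\lambda^3)$, and $\deg R_j\le j+1$.

\subsection{Stability}
For $n$ equal steps, $a=\lambda T/n$ and $r=\sqrt{1+a^2}$, we have
\[
R_n=\frac{(r+1)^2}{4r}(a+r)^n-\frac{(r-1)^2}{4r}(a-r)^n .
\]
At $\lambda=-L$ the second term is at least a constant times $(LT/n)^4e^{0.88LT}$ if $n\ge LT$, and at least a constant times $LT$ otherwise. A bounded solution thus requires $n=e^{\Omega(LT)}$.

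For comparison, let $\beta_s$ be the largest $\beta$ for which some real polynomial $1+\lambda+\lambda^2/2+\dots$ of degree at most $s$ is bounded by $1$ in modulus on $[-\beta,0]$. This is the optimal real stability boundary of explicit second order Runge--Kutta methods with $s$ stages. It is known that $\beta_s\ge\frac23(s^2-1)$ and that $\beta_s\approx0.82s^2$ for large $s$, see \cite{Riha,Verwer}.

\section{New step size sequences}

We design the steps through the zeros of $u_N$, that is, through the modes on which the final velocity vanishes. Let $s_{\delta_j}$ be the Schur polynomial of the staircase $\delta_j=(j,j-1,\dots,1)$, and let $s_{\delta_j/(1)}$ be the skew Schur polynomial with one box removed \cite{Macdonald}.

\begin{Theorem}\label{th:nodes}
Let $x_1,\dots,x_N>0$, with repetitions allowed. There is exactly one sequence of real steps $h_1,\dots,h_N$ for which
\[
u_N(\lambda)=P(\lambda):=\prod_{k=1}^N(1+\lambda/x_k).
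\]
All these steps are positive, and for $1\le j\le N$,
\[
t_j=\frac{s_{\delta_j/(1)}(x_1,\dots,x_N)}{s_{\delta_j}(x_1,\dots,x_N)},\qquad
u_j(\lambda)=\frac{s_{\delta_j}(x_1,\dots,x_N,\lambda)}{s_{\delta_j}(x_1,\dots,x_N)} .
\]
\end{Theorem}

The proof is given in Appendix~\ref{app:nodes}. The positivity of the sums $g_j=h_j+h_{j+1}$ is the Routh--Hurwitz theorem \cite{Gantmacher}, and it only needs the zeros of $P$ to lie in the left half-plane. The positivity of each $h_j$ is a finer property, for which we use that the zeros are real.

\begin{remark}\label{rem:grids}
Let $N=2k$ and let the nodes $x_i$ be distinct. Solving \eqref{eq:rec} backward from $u_N(-x_i)=0$ shows that the continued fraction
\[
\cfrac{1}{g_0\mu+\cfrac{1}{g_1+\cfrac{1}{g_2\mu+\dots+\cfrac{1}{g_{N-1}}}}}
\]
is the rational interpolant of type $(k-1,k)$ of $\mu^{-1/2}$ at the points $x_i^2$. In the finite difference grid attached to this interpolant \cite{IDK,DGK}, the primary points are $t_0,t_2,\dots$ and the dual points are $t_1,t_3,\dots$. By Theorem~\ref{th:nodes}, \emph{the primary and dual points alternate for every choice of positive interpolation points}. For Zolotarev's points this was observed numerically in \cite[Example~3.1]{DGK}. We have not found a proof in the literature.
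\end{remark}

A suitable choice of the nodes gives the best possible stability interval.

\begin{Theorem}\label{th:optimal}
For every $N\ge2$ there are positive steps $h_1,\dots,h_N$ with sum $T$ such that
\[
|R_N(\lambda)|\le1\quad\text{and}\quad |R_j(\lambda)|\le5\quad(j<N)\qquad\text{for }-\beta_{N+1}/T\le\lambda\le0 .
\]
Thus $\|z_N\|\le\|z_0\|$ and $\|z_j\|\le5\|z_0\|$ for every problem \eqref{eq:ode} with $LT\le\beta_{N+1}$. No sequence of $N$ real steps with sum $T$ gives $|R_N|\le1$ on a longer interval $[-L,0]$.
\end{Theorem}

The optimal polynomial has two complex zeros \cite{Abdulle}, so Theorem~\ref{th:nodes} does not apply to it directly. We show in Appendix~\ref{app:optimal} that it can be paired with a polynomial $u_N$ whose zeros are all real.

Theorem~\ref{th:optimal} corresponds to a single step of a stabilized Runge--Kutta method. Higher accuracy is normally reached by repeating such a step. This is not possible here, since a repetition requires the reset $v=Az$, which cannot be inverted. Instead, we construct one grid for the whole interval.

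\begin{Theorem}\label{th:conv}
There is an absolute constant $C$ with the following property. For all $L,T>0$ and every integer $m\ge2$ there are
\[
n\le3\big(m+\sqrt{mLT}\big)
\]
steps $0<h_j\le3T/m$ with sum $T$ such that, for every problem \eqref{eq:ode} and $1\le j\le n$,
\[
\|z_j\|\le3\|z_0\|,\qquad \|z_j-e^{t_jA}z_0\|\le\frac{C}{m^2}\,\frac{T}{t_j}\,\|z_0\| .
\]
\end{Theorem}

The proof, in Appendix~\ref{app:conv}, takes Chebyshev nodes of high multiplicity together with infinitely many infinitesimal nodes of total size $\gamma$. The former suppress the parasitic mode, and the latter keep the steps small. For $T=1$ the grid is obtained from Algorithm~\ref{alg:steps} with
\begin{equation}\label{eq:choice}
\gamma=\frac{m(m-1)}2,\qquad \ell=\Big\lceil\sqrt{\tfrac{L}{m-1}}\,\Big\rceil,\qquad
\text{nodes } L\sin^2\frac{k\pi}{2\ell+1}\quad(1\le k\le\ell),
\end{equation}
where each node is repeated $2m$ times. One stops at the first $t_n\ge1$ and divides all steps by $t_n$. With $\gamma=0$, the same algorithm gives the steps of Theorem~\ref{th:nodes}.

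\begin{algorithm}
\caption{Computation of the step sizes (Routh's algorithm)}\label{alg:steps}
\begin{algorithmic}
\State 1. Input: nodes $x_1,\dots,x_N>0$ and $\gamma\ge0$
\State 2. Expand $e^{\gamma\zeta}\prod_k(1+x_k\zeta)=F_0(\zeta^2)+\zeta F_1(\zeta^2)$ and set $h_0=0$
\For{$j=0,\dots,n-1$}
\State 3. Set $g_j=F_j(0)/F_{j+1}(0)$ and $h_{j+1}=g_j-h_j$
\State 4. Set $F_{j+2}(\mu)=\big(F_j(\mu)-g_jF_{j+1}(\mu)\big)/\mu$
\EndFor
\State 5. Output: $h_1,\dots,h_n$
\end{algorithmic}
\end{algorithm}

\paragraph{Computational costs}
Taking $m$ of order $\varepsilon^{-1/2}$ in Theorem~\ref{th:conv} gives accuracy $\varepsilon$ at time $T$. The resulting number of steps is optimal in both parameters.

\begin{Theorem}\label{th:lower}
There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $LT\ge1$ and $0<\varepsilon\le\varepsilon_0$. If $n$ positive steps with sum $T$ give $|R_n(\lambda)-e^{\lambda T}|\le\varepsilon$ on $[-L,0]$, then
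\[
n\ge c\big(\varepsilon^{-1/2}+(LT)^{1/2}\varepsilon^{-1/4}\big).
\]
\end{Theorem}

We refer to Appendix~\ref{app:lower} for the proof. The bound has the same order as the cost of $\varepsilon^{-1/2}$ steps of a second order Runge--Kutta--Chebyshev method. Table~\ref{tab:costs} compares the approaches.

\begin{table}[h]
\caption{Evaluations of $f$ for \eqref{eq:ode} at fixed accuracy, as $LT\to\infty$}\label{tab:costs}
\centering
\begin{tabular}{|l||c|c|}
\hline
Method & Reversible & Evaluations\\
\hline
ALF with equal steps & exactly & $e^{\Omega(LT)}$\\
Coupled method \cite{MF}, fixed base method & exactly & $\Omega(LT)$\\
Fixed scheme from \cite{EES} & approximately & $\Omega(LT)$\\
Runge--Kutta--Chebyshev \cite{Verwer} & no & $O(\sqrt{LT})$\\
ALF with the proposed steps & exactly & $\Theta(\sqrt{LT})$\\
\hline
\end{tabular}
\end{table}

\paragraph{Memory costs}
The forward and backward passes each keep two state vectors and use no checkpoints. Unlike the three middle entries of Table~\ref{tab:costs}, however, our grids do not control the growth of perturbations in the forward pass. Let $M_j(\lambda)$ be the product of the first $j$ matrices in \eqref{eq:matrix}, so that $M_jM_i^{-1}$ propagates an error from step $i$ to step $j$ in either direction.

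\begin{Proposition}\label{pr:round}
Consider $n$ positive steps with sum $T$ and $|R_n|\le3$ on $[-L,0]$, and put $K=R_n(L)$. Then $\|M_n(-L)\|_\infty\ge K$, and $\|M_j(\lambda)M_i(\lambda)^{-1}\|_\infty\le4K^2$ for all $i,j\le n$ and $\lambda\in[-L,0]$. Moreover,
\[
2^{\sqrt{LT}/4-1}\le K\le3\cdot6^{\,n+1}.
\]
\end{Proposition}

This is also proved in Appendix~\ref{app:lower}. At fixed accuracy, our grids lose $\Theta(\sqrt{LT})$ digits, whereas the exact backward flow loses $\Theta(LT)$. No choice of positive steps loses fewer than $\Omega(\sqrt{LT})$. Counted in bits, the two state vectors are then asymptotically as large as a stored trajectory of fixed precision. The gain established here is therefore in the number of steps, and we do not claim an asymptotic gain in memory.

\section{Examples}

We work out the two smallest cases of Theorem~\ref{th:optimal} with $T=1$.

\subsection{Two steps}
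Two steps give $R_2=1+\lambda+\frac12\lambda^2+\frac12h_1h_2\lambda^3$. Equal steps yield the method ALF2 of \cite{MOOSW}, for which $|R_2|\le1$ on $[-3.09,0]$, to two decimals. The optimal cubic has leading coefficient $1/16$. It is obtained with $h_{1,2}=(2\mp\sqrt2)/4$, and the boundary becomes $\beta_3\approx6.26$.

\subsection{Three steps}
Three equal steps give the boundary $3.52$. The optimal quartic has the coefficients $0.0780845$ and $0.00360845$ at $\lambda^3$ and $\lambda^4$. The construction of Appendix~\ref{app:optimal} gives
\[
u_3\approx1+\lambda+0.182120\lambda^2+0.008926\lambda^3,\qquad (h_1,h_2,h_3)\approx(0.0490,\,0.1425,\,0.8085),
\]
and the boundary is $\beta_4\approx12.05$.

\section{Conclusion}

In this work, we showed that the instability of the ALF and reversible Heun methods on linear parabolic problems can be avoided, in exact arithmetic, by the choice of positive step sizes. The methods then match the optimal stability interval of explicit second order Runge--Kutta methods and the cost of Runge--Kutta--Chebyshev methods. We determined the optimal number of steps and the number of digits lost.

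The grids are fixed in advance from $L$, $T$ and the accuracy, and the proofs use that $A$ is constant and symmetric. We do not know how much of the gain survives for semilinear problems, or whether compositions with negative steps can combine it with the higher orders of \cite{MOOSW}.

\begin{thebibliography}{99}
\bibitem{Abdulle} A.~Abdulle. On roots and error constants of optimal stability polynomials. \emph{BIT}, 40:177--182, 2000.
\bibitem{AM} M.~Adler and J.~Moser. On a class of polynomials connected with the Korteweg--de Vries equation. \emph{Comm. Math. Phys.}, 61:1--30, 1978.
\bibitem{AAG} V.~Alexiades, G.~Amiez, and P.-A.~Gremaud. Super-time-stepping acceleration of explicit schemes for parabolic problems. \emph{Comm. Numer. Methods Engrg.}, 12:31--42, 1996.
\bibitem{BSS} B.~Barancikova, D.~Shmelev, and C.~Salvi. Stable and near-reversible diffusion ODE solvers for image editing. arXiv:2605.16399, 2026.
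\bibitem{Chen} R.~T.~Q.~Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. \emph{NeurIPS}, 2018.
\bibitem{Darlington} S.~Darlington. Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics. \emph{J. Math. and Phys.}, 18:257--353, 1939.
\bibitem{DGK} V.~Druskin, S.~G\"uttel, and L.~Knizhnerman. Near-optimal perfectly matched layers for indefinite Helmholtz problems. \emph{SIAM Rev.}, 58:90--116, 2016. arXiv:1507.06265.
\bibitem{Gantmacher} F.~R.~Gantmacher. \emph{The Theory of Matrices}, volume~2. Chelsea, 1959.
\bibitem{IDK} D.~Ingerman, V.~Druskin, and L.~Knizhnerman. Optimal finite difference grids and rational approximations of the square root. I. Elliptic problems. \emph{Comm. Pure Appl. Math.}, 53:1039--1066, 2000.
\bibitem{KT} A.~Khare and T.~Tao. On the sign patterns of entrywise positivity preservers in fixed dimension. \emph{Amer. J. Math.}, 143:1863--1929, 2021.
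\bibitem{Kidger} P.~Kidger, J.~Foster, X.~Li, and T.~Lyons. Efficient and accurate gradients for neural SDEs. \emph{NeurIPS}, 2021. arXiv:2105.13493.
\bibitem{LPP} T.~Lam, A.~Postnikov, and P.~Pylyavskyy. Schur positivity and Schur log-concavity. \emph{Amer. J. Math.}, 129:1611--1622, 2007.
\bibitem{Macdonald} I.~G.~Macdonald. \emph{Symmetric Functions and Hall Polynomials}. Oxford University Press, second edition, 1995.
\bibitem{MOOSW} S.~Maslovskaya, S.~Ober-Bl\"obaum, C.~Offen, P.~Singh, and B.~Wembe. Adaptive higher order reversible integrators for memory efficient deep learning. arXiv:2410.09537, 2024.
\bibitem{MF} S.~McCallum and J.~Foster. Efficient, accurate and stable gradients for neural ODEs. arXiv:2410.11648, 2024.
\bibitem{Mutze} U.~Mutze. An asynchronous leapfrog method II. arXiv:1311.6602, 2013.
\bibitem{Richards} P.~I.~Richards. A special class of functions with positive real part in a half-plane. \emph{Duke Math. J.}, 14:777--786, 1947.
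\bibitem{Richardson} L.~F.~Richardson. The approximate arithmetical solution by finite differences of physical problems involving differential equations. \emph{Philos. Trans. Roy. Soc. London Ser. A}, 210:307--357, 1911.
\bibitem{Riha} W.~Riha. Optimal stability polynomials. \emph{Computing}, 9:37--43, 1972.
\bibitem{EES} D.~Shmelev, K.~Ebrahimi-Fard, N.~Tapia, and C.~Salvi. Explicit and effectively symmetric Runge--Kutta methods. arXiv:2507.21006, 2025.
\bibitem{Verwer} J.~G.~Verwer. Explicit Runge--Kutta methods for parabolic partial differential equations. \emph{Appl. Numer. Math.}, 22:359--379, 1996.
\bibitem{MALI} J.~Zhuang, N.~C.~Dvornek, S.~Tatikonda, and J.~S.~Duncan. MALI: A memory efficient and reverse accurate integrator for neural ODEs. \emph{ICLR}, 2021.
\end{thebibliography}

\appendix

\section{Construction of the grids}\label{app:nodes}

Fix nodes $x_1,\dots,x_N>0$, with $N\ge0$, and a number $\gamma\ge0$. Put
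\[
E(\zeta)=\sum_ke_k\zeta^k=e^{\gamma\zeta}\prod_{k=1}^N(1+x_k\zeta),\qquad e_k=0\quad(k<0).
\]
Let $N^*=N$ if $\gamma=0$ and $N^*=\infty$ otherwise. For sets of integers $I=\{a_1<\dots<a_k\}$ and $J=\{b_1<\dots<b_k\}$, write $[I|J]=\det(e_{b-a})_{a\in I,\,b\in J}$. The following positivity property is classical.

\begin{Lemma}\label{le:tp}
The minor $[I|J]$ is a polynomial in $\gamma$ with nonnegative coefficients. It is positive if $0\le b_i-a_i\le N^*$ for all $i$.
\end{Lemma}

\begin{proof}
For $\gamma=0$ the matrix $(e_{b-a})$ is a product of $N$ nonnegative bidiagonal matrices. By the Cauchy--Binet formula, $[I|J]$ is a sum of positive terms, one for each chain of $k$-element sets that leads from $I$ to $J$ in $N$ moves, each raising every element by $0$ or $1$. Under the stated condition, the sets $\{\min(a_i+r,b_i)\}_i$ for $0\le r\le N$ form such a chain.

Since $\partial_\gamma e_k=e_{k-1}$, the derivative $\partial_\gamma[I|J]$ is the sum of the minors obtained by raising one row index by $1$, where minors with a repeated row vanish. All derivatives at $\gamma=0$ are therefore nonnegative. If $a_i\le b_i$ for all $i$, one of them contains the term $[J|J]=1$.
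\end{proof}

For $0\le r\le j$ let $I_{j,r}=\{1,\dots,j+1\}\setminus\{j+1-r\}$ and $J_j=\{2,4,\dots,2j\}$. The Hurwitz determinants $\tau_j=[I_{j,0}|J_j]$, with $\tau_{-1}=\tau_0=1$, are positive for $j\le N^*$. For these $j$ we \emph{define}
\begin{equation}\label{eq:defu}
u_j(\lambda)=\frac1{\tau_j}\sum_{r=0}^j[I_{j,r}|J_j]\,\lambda^r
=\frac{\det(e_{2b-a}+\lambda e_{2b-a-1})_{a,b=1}^j}{\tau_j},
\end{equation}
and put $u_{-1}=1$, $t_j=u_j'(0)$, $h_j=t_j-t_{j-1}$ and $W_j(\zeta)=u_j(-1/\zeta)E(\zeta)$.

\begin{Lemma}\label{le:pade}
For $0\le j\le N^*$, $u_j$ is the only polynomial $q$ with $\deg q\le j$ and $q(0)=1$ for which $q(-1/\zeta)E(\zeta)$ contains none of the powers $\zeta^{j-1},\zeta^{j-3},\dots$. For $j<N^*$, the recurrence \eqref{eq:rec} holds with
\begin{equation}\label{eq:g}
g_j=\frac{\tau_j^2}{\tau_{j-1}\tau_{j+1}}=t_{j+1}-t_{j-1}.
\end{equation}
Thus the $u_j$ are the ALF polynomials of the steps $h_j$.
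\end{Lemma}

\begin{proof}
For $q=\sum_rq_r\lambda^r$, the coefficient of $\zeta^{2b-j-1}$ in $q(-1/\zeta)E(\zeta)$ is $\sum_r(-1)^rq_re_{2b-j-1+r}$. It vanishes for $b\le0$. The conditions for $1\le b\le j$ form a linear system for $q_1,\dots,q_j$ with determinant $\pm\tau_j\ne0$. For $q=\tau_ju_j$, the sum is the expansion along the last column of the determinant with rows $1,\dots,j+1$ and columns $2,4,\dots,2j,2b$. It is zero for $1\le b\le j$, which proves the characterization, and it equals $\tau_{j+1}$ for $b=j+1$.

Hence the coefficient of $\zeta^{j+1}$ in $W_j$ is $\tau_{j+1}/\tau_j$, and this also holds for $j=-1$. With $g_j=\tau_j^2/(\tau_{j-1}\tau_{j+1})$, the series $W_{j-1}-g_j\zeta^{-1}W_j$ therefore contains none of $\zeta^j,\zeta^{j-2},\dots$. By the characterization, $u_{j+1}=u_{j-1}+g_j\lambda u_j$. Differentiation at $\lambda=0$ completes \eqref{eq:g}.
\end{proof}

The series $F_{j+1}(\zeta^2)$ of Algorithm~\ref{alg:steps} consists of the terms $\zeta^{j+1},\zeta^{j+3},\dots$ of $W_j$, divided by $\zeta^{j+1}$. The algorithm therefore computes these steps.

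\begin{Lemma}\label{le:mono}
For $1\le j\le N^*$, the polynomial $u_j-u_{j-1}$ has nonnegative coefficients, and $h_j>0$.
\end{Lemma}

\begin{proof}
Fix $1\le r\le j$, and consider the $j$-element sets $J$ whose $i$th element is $2i-1$ or $2i$. By Lemma~\ref{le:tp}, $[I_{j,0}|J]>0$, so we may put $c(J)=[I_{j,r}|J]/[I_{j,0}|J]$. For $J=J_j$ this is the coefficient of $\lambda^r$ in $u_j$. For $J=\{1,3,\dots,2j-1\}$ it is the coefficient of $\lambda^r$ in $u_{j-1}$. Indeed, the only nonzero entry of column $1$ is $e_0=1$ in row $1$, and after expanding along this column we can lower all indices by $1$.

We pass from the odd set to the even one by raising one element at a time. If $J'$ arises from $J$ in this way, the Desnanot--Jacobi identity gives
\[
[I_{j,r}|J'][I_{j,0}|J]-[I_{j,r}|J][I_{j,0}|J']
=[I_{j,r}\cup I_{j,0}\,|\,J\cup J']\;[I_{j,r}\cap I_{j,0}\,|\,J\cap J']\ge0 .
\]
So $c(J')\ge c(J)$. If $r=1$ and the last element is raised first, the right-hand side is
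\[
[1,\dots,j+1\,|\,1,3,\dots,2j-1,2j]\;[1,\dots,j-1\,|\,1,3,\dots,2j-3],
\]
which is positive by Lemma~\ref{le:tp}. Hence $t_j>t_{j-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:nodes}}
Take $\gamma=0$. The series $P(-1/\zeta)E(\zeta)=(-\zeta)^{-N}E(-\zeta)E(\zeta)/e_N$ contains only powers of the parity of $N$. Lemma~\ref{le:pade} gives $u_N=P$, and Lemma~\ref{le:mono} shows that the steps are positive. By the dual Jacobi--Trudi formula \cite{Macdonald}, $\tau_j=s_{\delta_j}(x_1,\dots,x_N)$ and $[I_{j,1}|J_j]=s_{\delta_j/(1)}(x_1,\dots,x_N)$. The determinant in \eqref{eq:defu} is $\tau_j$ with the additional variable $\lambda$. This proves the formulas.

Now let any real steps give $u_N=P$. The coefficient of $\lambda^j$ in $u_j$ is $g_0\cdots g_{j-1}$, so $\deg u_j=j$ for all $j\le N$. As $P(\lambda)$ and $P(-\lambda)$ are coprime, the first identity in \eqref{eq:wronski} determines $u_{N-1}$. The leading coefficients then determine $g_{N-1}$, and \eqref{eq:rec} determines $u_{N-2}$. Continuing in this way, we recover all $g_j$, and hence all $h_j$. \qed

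\section{Estimates for the grids}

We keep the notation of Appendix~\ref{app:nodes} and write $P(\lambda)=\prod_k(1+\lambda/x_k)$ also when $\gamma>0$. By Lemma~\ref{le:mono}, $u_j(x)\ge1$ is nondecreasing in $j$ for every $x>0$.

\begin{Lemma}\label{le:gamma}
Let $\gamma>0$. For $j,k\ge0$ and $x>0$,
\[
h_j^2\le\frac{2t_j}{\gamma},\qquad t_{N+k}\ge\frac{k(k+1)}{2\gamma},\qquad u_{N+k}(x)\le P(x)\Big(1+\frac{kx}{\gamma}\Big)^k .
\]
\end{Lemma}

\begin{proof}
Let a dot denote $\partial_\gamma$. As in the proof of Lemma~\ref{le:tp}, $\dot\tau_j=[I_{j,1}|J_j]$, so $t_j=\dot\tau_j/\tau_j$. (Equation \eqref{eq:g} is thus the recursion of the Adler--Moser polynomials \cite{AM}.) Differentiating \eqref{eq:g} gives
\[
\dot t_{j+1}-\dot t_{j-1}=g_j(2t_j-t_{j-1}-t_{j+1})=h_j^2-h_{j+1}^2 .
\]
So $h_j^2+\dot t_j+\dot t_{j-1}$ does not depend on $j$, and it vanishes for $j=0$. Since $\tau_j$ has nonnegative coefficients, $\log\tau_j$ is convex in $\log\gamma$. This means that $\gamma t_j$ is nondecreasing, that is, $-\dot t_j\le t_j/\gamma$. The first bound follows.

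We prove the other two by induction on $N$. For $N=0$, $\tau_k$ is a monomial in $\gamma$ of degree $k(k+1)/2$. Hence $t_k=k(k+1)/(2\gamma)$ and $g_i=(2i+1)/\gamma$. By \eqref{eq:rec} and the inequality of the means, $u_k(x)\le\prod_{i<k}(1+g_ix)\le(1+kx/\gamma)^k$.

Now add a node $w>0$, and mark the new quantities with a tilde. With $Z_j=u_{j+1}/u_j$, we claim that
\begin{equation}\label{eq:richards}
\tilde u_{j+1}(\lambda)=\frac{wu_j(\lambda)-\lambda u_{j+1}(\lambda)/Z_j(w)}{w-\lambda},
\end{equation}
which is a form of Richards' transformation \cite{Richards}. The right-hand side is a polynomial of degree at most $j+1$ with value $1$ at $0$. Substituting $\lambda=-1/\zeta$ and multiplying by $(1+w\zeta)E(\zeta)$ turns it into $w\zeta W_j+W_{j+1}/Z_j(w)$. This series contains none of $\zeta^j,\zeta^{j-2},\dots$, so \eqref{eq:richards} follows from Lemma~\ref{le:pade}.

From \eqref{eq:richards} we obtain
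\[
\tilde t_{j+1}=t_j+\frac{1-1/Z_j(w)}{w},\qquad
1+\frac xw-\frac{\tilde u_{j+1}(x)}{u_j(x)}=\frac{x^2}{Z_j(w)}\,\frac{Z_j(x)/x-Z_j(w)/w}{w-x}.
\]
Since $Z_j(w)\ge1$, we have $\tilde t_{j+1}\ge t_j$. Since $Z_{-1}=1$ and $Z_j(x)=g_jx+1/Z_{j-1}(x)$, induction on $j$ shows that $Z_j(x)/x$ decreases and $xZ_j(x)$ increases for $x>0$. Hence $\tilde u_{j+1}(x)\le(1+x/w)u_j(x)$. This completes the induction on $N$.
\end{proof}

The next lemma controls the decaying mode $\lambda=-x$ by the growing mode $\lambda=x$.

\begin{Lemma}\label{le:decay}
Let $x>0$ and $y_j=1/u_j(x)$, with $y_j=0$ for $j>N^*$. Put
\[
\omega_j=\sup_{i\ge j}(y_i-y_{i+1})\le1,\qquad \Gamma=e^{-2\gamma/x}\,\frac{|P(-x)|}{P(x)} .
\]
Then $|u_j(-x)-y_j|\le\omega_j+\Gamma u_j(x)$ for $0\le j\le N^*$.
\end{Lemma}

\begin{proof}
Let $b_j=u_j(-x)y_j-y_j^2$. The first identity in \eqref{eq:wronski} gives $b_j+b_{j+1}=-(y_j-y_{j+1})^2$ for $j<N^*$. If $\gamma=0$, then $|b_N|\le\Gamma+y_N^2$, and therefore
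\begin{equation}\label{eq:b}
|b_j|\le\Gamma+\sum_{i\ge j}(y_i-y_{i+1})^2 .
\end{equation}
If $\gamma>0$, we replace $\gamma$ by $r$ additional nodes equal to $\gamma/r$ and apply \eqref{eq:b}, bounding the terms with $i\ge k$ together by $y_k^2$. As $r\to\infty$, each $e_i$, and hence each $u_i$, converges to its value for the original data. So does $\Gamma$, because $\big((x-\gamma/r)/(x+\gamma/r)\big)^r\to e^{-2\gamma/x}$. We then let $k\to\infty$, noting that $y_k\le1/(1+t_kx)\to0$ by Lemma~\ref{le:gamma}. This proves \eqref{eq:b} for $\gamma>0$. The sum in \eqref{eq:b} is at most $\omega_jy_j$, and multiplication by $u_j(x)$ gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{th:optimal}}\label{app:optimal}

By scaling we may take $T=1$. The last assertion holds because $R_N=1+\lambda+\lambda^2/2+\dots$ has degree at most $N+1$. Let $R$ be an optimal polynomial for $\beta=\beta_{N+1}$, which exists by compactness. We construct positive steps with $R_N=R$.

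\paragraph{The optimal polynomial}
We first recall its shape \cite{Riha,Abdulle}. There are points $0<\xi_1<\dots<\xi_N\le\beta$ at which $R(-x)$ alternates between $1$ and $-1$. Otherwise, some polynomial $q$ of degree at most $N-2$ would have the sign of $R(-x)$ wherever $|R(-x)|=1$ in $(0,\beta]$. For small $\epsilon>0$, the modulus of $R(-x)-\epsilon x^3q(x)$ would be less than $1$ on $(0,\beta]$, contradicting optimality.

If $R(-\xi_1)=-1$, then $R$ has $N$ real zeros, so all its zeros are real. This is impossible, since the squares of their reciprocals sum to $1-2\cdot\frac12=0$. Hence $R(-\xi_k)=(-1)^{k-1}$. Counting the zeros of $R-1$, which are double at interior points, we find
\begin{equation}\label{eq:Rform}
R(\lambda)=1+\lambda\prod_{k=1}^N(1+\lambda/\eta_k),\qquad (\eta_k)=(\xi_1,\xi_1,\xi_3,\xi_3,\dots),\qquad\sum_k\frac1{\eta_k}=\frac12 .
\end{equation}
In particular, $R(x)>1$ for $x>0$. For $1\le k<N$, $R$ has a zero $-r_k$ with $r_k\in(\xi_k,\xi_{k+1})$, so $r_k>\eta_k$. After division by $\prod_k(1+\lambda/r_k)$ there remains a quadratic with constant term $1$, positive leading coefficient, and linear coefficient $1-\sum_k1/r_k>0$. All zeros of $R$ therefore lie in the open left half-plane.

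\paragraph{Spectral factorization}
The even polynomial $R(\lambda)R(-\lambda)-1$ has degree $2N+2$, is $O(\lambda^4)$, and has the sign $(-1)^{k-1}$ at $\xi_k$. Its nonzero roots are thus $\pm d_k$, with $d_k\in(\xi_k,\xi_{k+1})$ for $1\le k<N$. Consequently
\[
R(\lambda)R(-\lambda)-1=D(\lambda)D(-\lambda),\qquad D(\lambda)=\kappa\lambda^2\prod_{k=1}^{N-1}(1+\lambda/d_k),
\]
where $\kappa>0$ is chosen so that $D$ and $R$ have the same leading coefficient. Put $u=R-D$. Then $\deg u\le N$, $u(0)=u'(0)=1$, and
\begin{equation}\label{eq:key}
R(-\lambda)u(\lambda)+D(\lambda)u(-\lambda)=1 .
\end{equation}
On the imaginary axis, $|R|^2=1+|D|^2$. By the maximum principle, $|D/R|<1$ in the closed right half-plane, so $u$ has no zeros there. Hence $u$ has nonnegative coefficients, and $u(x)>1$ for $x>0$. By \eqref{eq:key},
\[
D(\xi_k)\,u(-\xi_k)=1-(-1)^{k-1}u(\xi_k)
\]
has the sign $(-1)^k$. Since $u(0)=1$, it follows that $u(\lambda)=\prod_{k=1}^N(1+\lambda/x_k)$ with $x_k>0$.

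\paragraph{The steps}
Theorem~\ref{th:nodes} gives positive steps with $u_N=u$ and $t_N=u'(0)=1$. By \eqref{eq:key} and \eqref{eq:wronski}, both $X=R$ and $X=R_N$ solve
\[
X(\lambda)u(-\lambda)+X(-\lambda)u(\lambda)=1+u(\lambda)u(-\lambda).
\]
As $u(\lambda)$ and $u(-\lambda)$ are coprime, $R-R_N=qu$ with an odd polynomial $q$ of degree at most $1$. Since $R'(0)=R_N'(0)$, we get $q=0$ and $R_N=R$.

\paragraph{Intermediate values}
Lemma~\ref{le:decay} and $u_j(x)\le u(x)$ give $|u_j(-x)|\le2+|u(-x)|$ for $j\le N$. By \eqref{eq:convex}, it remains to show that $|u(-x)|\le3$ on $[0,\beta]$. For $x\le4$ we have $\sum_kx/x_k\le4$. So at most one factor $1-x/x_k$ has modulus greater than $1$, and that modulus is at most $3$.

For larger $x$ we need a lower bound on $\kappa$. Using \eqref{eq:Rform} and $1+y\ge2^y$ on $[0,1]$,
\[
\kappa^2\xi_1^4\ge D(\xi_1)D(-\xi_1)=R(\xi_1)-1\ge\xi_12^{\xi_1/2},
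\]
so $\kappa^2\ge(e\log2/6)^3>1/36$. Let $Q(\lambda)=1+\sqrt{2\kappa}\,\lambda+\kappa\lambda^2$. For real $y$ we have $|Q(iy)|^2=1+\kappa^2y^4$ and $|D(iy)|\ge\kappa y^2$. The rational function $\kappa\lambda^2R/(DQ)$ thus has modulus at most $1$ on the imaginary axis. It has no poles in the closed right half-plane and tends to $1$ at infinity, so $R(x)/D(x)\le Q(x)/(\kappa x^2)$ for $x>0$. For $4\le x\le\beta$, equation \eqref{eq:key} now gives
\[
|u(-x)|\le\frac{1+u(x)}{D(x)}\le\frac1{\kappa x^2}+\frac{Q(x)}{\kappa x^2}-1=\frac2{\kappa x^2}+\frac{\sqrt{2/\kappa}}{x}<2 .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}

Take $T=1$ and the grid with the data \eqref{eq:choice}, so that $N=2m\ell$. Let $n$ be the first index with $t_n\ge1$. By Lemma~\ref{le:gamma},
\[
n\le N+m-1\le3\big(m+\sqrt{mL}\big).
\]
We show that, for $0<x\le L$ and $1\le j\le n$,
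\begin{equation}\label{eq:goal}
|R_j(-x)|\le3,\qquad |R_j(-x)-e^{-t_jx}|\le C\Big(\frac1{\gamma t_j}+2^{-m}\Big).
\end{equation}
Here and below $C$ denotes absolute constants. The theorem follows on dividing all steps by $t_n\ge1$. Indeed, this replaces $x$ by $x/t_n\le L$, it does not increase the times, and the new steps are at most $\sqrt{2/\gamma}\le3/m$ by Lemma~\ref{le:gamma}. Also $\gamma\ge m^2/4$ and $2^{-m}\le2/m^2$.

\paragraph{The parasitic term}
Write $x=L\sin^2\theta$ and $\sigma=mx/\gamma$. Then
\[
P(-x)=\Big(\frac{\sin(2\ell+1)\theta}{(2\ell+1)\sin\theta}\Big)^{2m}\le\Big(\frac{L}{4\ell^2x}\Big)^m\le(2\sigma)^{-m}.
\]
For $j\le N+m$, Lemma~\ref{le:gamma} gives $u_j(x)\le P(x)(1+\sigma)^m$, and hence
\[
\Gamma u_j(x)\le\Big(\tfrac12(1+1/\sigma)e^{-2/\sigma}\Big)^m\le2^{-m}.
\]
By Lemma~\ref{le:decay}, $|u_j(-x)-y_j|\le\omega_j+2^{-m}$ for $0\le j\le n+1$. Together with \eqref{eq:convex}, this proves the first bound in \eqref{eq:goal}. Moreover, \eqref{eq:convex} shows that $2D_j$ is a convex combination of $u_{j-1}-u_j$ and $u_{j+1}-u_j$. Therefore
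\begin{equation}\label{eq:Dminus}
|D_j(-x)|\le\tfrac32\omega_{j-1}+2^{-m}\qquad(1\le j\le n).
\end{equation}

\paragraph{Reduction to the growing mode}
Fix $j$ and put $t=t_j$ and $H=\sqrt{8t/\gamma}$, so that $H^2/t^2=8/(\gamma t)$. We may assume $\gamma t\ge8$, since otherwise the second bound in \eqref{eq:goal} follows from the first. By Lemma~\ref{le:gamma}, $g_i\le\sqrt{8t_{i+1}/\gamma}$ for all $i$, and $h_i\le t_i/2$ for $i\ge j$.

By \eqref{eq:wronski}, the coefficients of $\lambda^2$ in $u_i$ and $u_{i-1}$ sum to $t_it_{i-1}$. By Lemma~\ref{le:mono}, the first is at least as large as the second. Hence
\begin{equation}\label{eq:quad}
u_i(x)\ge\tfrac14t_i^2x^2\qquad(i\ge j).
\end{equation}
We also have $0\le u_{i+1}(x)-u_i(x)\le u_{i+1}(x)-u_{i-1}(x)=g_ixu_i(x)$, so that
\begin{equation}\label{eq:omega}
x\,\omega_{j-1}\le\sup_{i\ge j-1}\frac{g_ix^2}{u_{i+1}(x)}\le\frac{4H}{t^2}.
\end{equation}
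For $1\le i\le j$, both terms in $2D_i(x)=h_ixu_i(x)-\big(u_i(x)-u_{i-1}(x)\big)$ lie in $[0,Hxu_i(x)]$. In addition, $u_i(x)\le2R_i(x)$ and $R_i(x)\pm D_i(x)>0$. Therefore
\begin{equation}\label{eq:Dplus}
|D_i(x)|\le\min(1,Hx)\,R_i(x)\qquad(0\le i\le j).
\end{equation}
Combining \eqref{eq:wronski}, \eqref{eq:Dminus}, \eqref{eq:omega} and \eqref{eq:Dplus}, we obtain
\[
\Big|R_j(-x)-\frac1{R_j(x)}\Big|=\frac{|D_j(x)D_j(-x)|}{R_j(x)}\le\frac{6H^2}{t^2}+2^{-m}.
\]

\paragraph{The growing mode}
It remains to show that $|1/R_j(x)-e^{-tx}|\le CH^2/t^2$. Let $Hx\le1$ and $i\le j$. By \eqref{eq:matrix} and \eqref{eq:Dplus}, the ratio $R_i(x)/R_{i-1}(x)$ is at least $1$ and differs from $e^{h_ix}$ by at most $C_1h_iH^2x^3$, with an absolute constant $C_1$. Hence $|\log R_j(x)-tx|\le C_1tH^2x^3$. Choose $0<c\le1$ with $C_1c^2\le\frac12$. For $Hx\le c$ we get
\[
|1/R_j(x)-e^{-tx}|\le C_1tH^2x^3e^{-tx/2}\le CH^2/t^2 .
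\]
For $Hx>c$, \eqref{eq:quad} shows that both $1/R_j(x)$ and $e^{-tx}$ are at most $8/(tx)^2\le CH^2/t^2$. This proves \eqref{eq:goal}. \qed

\section{Lower bounds}\label{app:lower}

We again take $T=1$. For any positive steps, \eqref{eq:rec} shows that $R_j+D_j$ and $R_j-D_j$ have nonnegative coefficients. Also, for $x>0$,
\begin{equation}\label{eq:grow}
R_j(x)=(1+h_jx)R_{j-1}(x)+\tfrac12h_j^2x^2u_{j-1}(x)\ge(1+h_jx)R_{j-1}(x).
\end{equation}
We use Chebyshev's extremal property in the following form. A polynomial of degree at most $k$ that is bounded by $B$ on $[-L,0]$ satisfies, for $x>0$,
\begin{equation}\label{eq:cheb}
|q(x)|\le B\exp\big(2k\operatorname{arsinh}\sqrt{x/L}\big).
\end{equation}

\subsection{Proof of Theorem~\ref{th:lower}}
Let $S=\sum_jh_j^3$. By H\"older's inequality, $\sum_jh_j^2\le\sqrt S$ and $n\ge S^{-1/2}$.

Let $0<x\le1$. At $\lambda=-x$, the matrix in \eqref{eq:matrix} has maximum norm at most $e^{2h_jx}$, so $|R_j(-x)|\le e^2$. Its second row then gives $|D_j(-x)|\le\frac12e^3x^2\sqrt S$. Since $0<p(-h_jx)\le1$, its first row gives
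\[
\Big|R_n(-x)-\prod_jp(-h_jx)\Big|\le\tfrac14e^3x^4S .
\]
On $[0,1]$, the derivative of $a+\log p(-a)$ is $a^2/(2p(-a))\ge a^2/2$. So the product is at least $e^{-x}(1+x^3S/6)$, and
\[
\varepsilon\ge R_n(-x)-e^{-x}\ge x^3S\Big(\frac1{6e}-\frac{e^3x}4\Big).
\]
The choice $x=1/100$ gives $S\le C\varepsilon$, and hence $n\ge c\varepsilon^{-1/2}$.

Now put $x_*=S^{-1/2}$. If $\varepsilon_0$ is small enough, then $x_*\ge4$ and $|R_n|\le2$ on $[-L,0]$. By \eqref{eq:grow} and \eqref{eq:cheb},
\[
\frac{x_*}2\le x_*-\frac{x_*^2}2\sum_jh_j^2\le\log R_n(x_*)\le\log2+2(n+1)\sqrt{x_*/L}.
\]
Thus $n+1\ge\frac18\sqrt{Lx_*}\ge cL^{1/2}\varepsilon^{-1/4}$. The two bounds on $n$ together give the theorem. \qed

\subsection{Proof of Proposition~\ref{pr:round}}
If $(R_j,D_j)(\lambda)$ solves \eqref{eq:matrix}, so does $(-1)^j(D_j,R_j)(-\lambda)$. Hence
\[
M_j(-x)=\begin{pmatrix}R_j(-x)&(-1)^jD_j(x)\\ D_j(-x)&(-1)^jR_j(x)\end{pmatrix},\qquad\det M_j=(-1)^j .
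\]
For $0\le x\le L$, every entry has modulus at most $R_j(x)$, and $R_j(x)\le K$ by \eqref{eq:grow}. This proves both bounds on the norms. The upper bound on $K$ is \eqref{eq:cheb} at $x=L$.

For the lower bound, let $k=\lceil\log_2K\rceil\ge1$ and let $q$ be the Taylor polynomial of $R_n$ of degree $k$. As $R_n$ has nonnegative coefficients, $|R_n-q|\le2^{-k}K\le1$ on $[-L/2,0]$. So $|q|\le4$ there, and Markov's inequality gives $1=q'(0)\le16k^2/L$. Therefore $\log_2K\ge k-1\ge\sqrt L/4-1$. \qed

\end{document}
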